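\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dev}{\mathbb{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Lip}{\mathrm{Lip}_{L,B,K,T}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Message Passing Networks on Mixtures of Graphons:\\ A Counterexample and a Short Proof of a Corrected Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

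\begin{document}
\maketitle

\begin{abstract}
We revisit the generalization bound of Maskey, Kutyniok and Levie for message passing neural networks (MPNNs) on sparse, noisy graphs sampled from finitely many graphons. Their bound asserts that the mean squared generalization error, taken uniformly over Lipschitz MPNNs, decays like $1/m$ in the number $m$ of training graphs. We show that this is false as stated: in simple examples, the squared error is at least of order $m^{-2/3}$. We then give a short, self-contained proof of a corrected bound. Its constants carry a factor $\min\{m,\kappa\}$, where $\kappa$ is a metric entropy of the hypothesis class, and the order of this factor is optimal. In particular, the original form of the inequality holds for every class with a finite entropy integral. For the full Lipschitz class, large graphs still guarantee a small error, with a better exponent in the graph size than originally claimed. The proof compares a graph with its graphon through one finite coloring.
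\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) \citep{gilmer} are a standard tool for learning from graphs with node features. In each layer, a node collects messages from its neighbors and uses their aggregate to update its feature. For graph classification, the final features are averaged and passed to a classifier. Since all nodes share the same computation, one may hope that a few large graphs suffice to train a complex network. \citet{mkl}, henceforth MKL, study this question for graphs drawn from a mixture of graphons.

\subsection{Uniform Generalization Bounds}

Let $z_i=(G_i,\mathbf f^i,y_i)$, $i=1,\dots,m$, be independent copies of a labeled graph-signal $z=(G,\mathbf f,y)$. For a loss $\Loss$ and a network $\Theta$, the empirical and statistical risks are
\[
R_{\rm emp}(\Theta)=\frac1m\sum_{i=1}^m\Loss\big(\Theta(G_i,\mathbf f^i),y_i\big),
\qquad
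R_{\rm exp}(\Theta)=\E\,\Loss\big(\Theta(G,\mathbf f),y\big).
\]
Training selects $\Theta$ from a class $\Hyp$ after seeing the data, so the quantity to control is
\[
\GE(\Hyp)=\sup_{\Theta\in\Hyp}\big|R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)\big|.
\]
The main theorem of MKL, their Theorem 2.1,\footnote{We refer to the April 2024 arXiv version of MKL and to the arXiv version of \citet{mllk}. We have not examined the text of the journal version of MKL.} takes $\Hyp$ to be all MPNNs with given Lipschitz and bias bounds. It bounds $\E\,\GE(\Hyp)^2$ by two terms of order $1/m$. The first does not involve the complexity of $\Hyp$, and the second is small for large graphs with little noise.

\subsection{Main Contribution}

Our objective was a simpler proof of this theorem. \emph{It cannot be proved at its stated strength, because it is false} (Theorem~\ref{thm:counter}). We therefore prove a corrected statement (Theorem~\ref{thm:main}), which covers the whole data model of MKL and both of their aggregation schemes. It has two consequences.
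\begin{enumerate}
\item For the full Lipschitz class, the inequality holds once the factor $1/m$ is removed from its second term. No positive power of $1/m$ can be kept there (Proposition~\ref{prop:sharp}).
\item For every subclass with a finite entropy integral, the inequality holds in its original form, with constants that depend on the subclass and the loss. This includes fixed architectures with bounded weights.
\end{enumerate}
For graphs with $N$ nodes and edge density of order $N^{-\alpha}$, sampled from a $D$-dimensional space, we also improve the leading rate $N^{2\alpha-1/(D+1)}$ to $N^{-2(1-\alpha)/(D+2)}$. The new rate tends to zero for all $\alpha<1$, and the old one only for $\alpha<1/(2D+2)$.

The proof cuts the graphon domain into small cells and colors each node by its cell. A deterministic induction shows that an MPNN gives nearly the same output on two inputs if equally colored points have nearly the same feature and see nearly the same histogram of colors. These histograms do not depend on the network or the layer, so one Chernoff bound handles all networks at once.

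\subsection{Related Work}

\paragraph{Convergence of GNNs.}
Continuous networks on random graph models were studied by \citet{kbv}. Convergence uniformly over Lipschitz MPNNs is due to \citet{mllk} and MKL, who also partition the domain into cells. Our Lemma~\ref{lem:compare} is a quantitative form of the fact that message passing cannot refine an equitable partition, which underlies the results of \citet{morris} and \citet{xu}; see \citet{ss} for approximate equitable partitions. Related layerwise continuity estimates in transport metrics appear in \citet{chen}, \citet{boker} and \citet{rjl}. Our description of a graph by neighborhood measures is close to that of \citet{chen}.

\paragraph{Generalization bounds of GNNs.}
The idea of comparing each graph with its template and treating the class frequencies separately comes from \citet{mllk} and MKL. Bounds that decay in the number of nodes are also given by \citet{wang} for manifold models and by \citet{kv} for node-level tasks. The theorem of MKL is restated in the survey of \citet[Theorem 26]{survey}. We know of no other proof and of no earlier correction.

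\paragraph{Empirical processes.}
Symmetrization, Dudley's chaining and the union bound over sign vectors are classical \citep{vw}; we include the short arguments that we need. The counterexample adapts the observation of \citet{dudley} that finitely many points approximate a density slowly when tested against Lipschitz functions. \citet{km} prove lower bounds of the same kind for Lipschitz functions of weighted multisets.

\section{MPNNs and Generalization on Mixtures of Graphons}

We write $|\cdot|$ for the maximum norm on $\R^d$ and use it for all distances and Lipschitz constants in Euclidean spaces. The $\ell^1$ norm is $\|\cdot\|_1$. For a random variable $Y$, we put $\|Y\|_2=(\E Y^2)^{1/2}$.

\subsection{Random Graph Models}

\begin{definition}
A \emph{template} consists of a compact metric space $\chi$ with a Borel probability measure $\mu$, a measurable graphon $W:\chi^2\to[0,1]$ and a signal $f:\chi\to\R^F$, such that:
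\begin{enumerate}
\item for $0<r\le1$, at most $C_\chi r^{-D}$ balls of radius $r$ are needed to cover $\chi$;
\item $f$ is $L_f$-Lipschitz, and $W(\cdot,y)$ is $L_W$-Lipschitz for every $y$;
\item $\dd_W(x):=\int W(x,y)\,d\mu(y)\ge\dd_{\min}>0$ for every $x$.
\end{enumerate}
\end{definition}

MKL also require $\operatorname{diam}\chi\le1$, $W(x,x)=1$ and Lipschitz continuity of $W(x,\cdot)$. Our upper bounds do not need these conditions, and our examples satisfy them.\footnote{MKL write the covering condition for all $r>0$, which taken literally forces $D=0$. Example (b) of Theorem~\ref{thm:counter} is admissible under this reading too.}

Fix a sparsity parameter $\alpha\ge0$ and a noise level $\varepsilon\ge0$. For a graph size $N$, we always write
\[
\rho=N^{-\alpha},\qquad n=\rho N.
\]
To sample a graph-signal $(G,\mathbf f)$, first draw noise $(V,g)$ from any fixed law with $\|V\|_{L^\infty(\chi^2)}\le\varepsilon$, $\|g\|_{L^\infty(\chi)}\le\varepsilon$ and $0\le W+V\le1$. Independently, draw $X_1,\dots,X_N$ i.i.d.\ from $\mu$. The features and the conditionally independent adjacency entries are
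\[
\mathbf f_i=(f+g)(X_i),\qquad a_{ij}\sim\mathrm{Ber}\big(\rho\,(W+V)(X_i,X_j)\big).
\]
We use independence only within each row, and we do not use the law of the diagonal. Our theorems therefore also hold for undirected graphs without loops.

\subsection{Graph MPNNs and Continuous MPNNs}

One definition covers graphs and graphons with both aggregations.

\begin{definition}
An \emph{input} $S=(\Omega,\lambda,P,f)$ consists of a probability space $(\Omega,\lambda)$, a measurable family $(P_u)_{u\in\Omega}$ of measures on $\Omega$ of mass at most $1$, and a bounded measurable signal $f:\Omega\to\R^F$. An \emph{MPNN} $\Theta=((\Phi^{(t)},\Psi^{(t)})_{t=1}^T,\Upsilon)$ acts on $S$ by $f^{(0)}=f$ and
\[
f^{(t)}(u)=\Psi^{(t)}\Big(f^{(t-1)}(u),\int\Phi^{(t)}\big(f^{(t-1)}(u),f^{(t-1)}(v)\big)\,dP_u(v)\Big),
\qquad
\Theta(S)=\Upsilon\Big(\int f^{(T)}d\lambda\Big).
\]
\end{definition}

The graph MPNN $\Theta(G,\mathbf f)$ and the continuous MPNN (cMPNN) $\Theta(W,f)$ are the following cases. At an isolated node we set $P_i=0$.
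\[
\begin{array}{l|c|c|c}
&(\Omega,\lambda)&\text{normalized sum aggregation}&\text{mean aggregation}\\ \hline
(G,\mathbf f)&\{1,\dots,N\},\ \text{uniform}&P_i(\{j\})=a_{ij}/N&P_i(\{j\})=a_{ij}/\sum_ka_{ik}\\
(W,f)&(\chi,\mu)&dP_x=W(x,\cdot)\,d\mu&dP_x=W(x,\cdot)\,d\mu/\dd_W(x)
\end{array}
\]
For $L,B,K,T\ge1$, the class $\Lip$ consists of the $T$-layer MPNNs, with the chosen aggregation, in which every $\Phi^{(t)}$ and $\Psi^{(t)}$ is $L$-Lipschitz and has norm at most $B$ at the origin, and $\Upsilon$ is $K$-Lipschitz. The hidden dimensions are arbitrary.

\subsection{Graph Classification Setting}

There are $\Gamma$ templates $(W^j,f^j)$, each with its own domain and noise law, and with common constants $C_\chi,D,L_W,L_f,\dd_{\min}$. We draw a label $y\in\{1,\dots,\Gamma\}$ from any law, independently a size $N\sim\nu$, and then a graph-signal from template $y$. The loss is $L_\Loss$-Lipschitz in its first argument, with $0<\|\Loss\|_\infty<\infty$; otherwise the bounds below are trivial or vacuous.

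Fix a positive $R\ge\varepsilon+\max_j\|f^j\|_\infty$. Put $M_0=R$, $M_t=L(LM_{t-1}+B)+B$ and $M=M_T$. By induction on $t$, on an input with $|f|\le R$ all messages and features of layer $t$ are bounded by $M_t\le M$. Let $\dd=\dd_{\min}$ for mean aggregation and $\dd=1$ for normalized sum aggregation. We set
\begin{gather*}
C_0=KL^{2T}\big(1+(T+1)M\big),\qquad
C_1=\frac{48\,C_0^2}{\dd^2}\big(4C_\chi+(L_W+L_f)^2\big),\\
\omega(N)=n^{-2/(D+2)}+\frac{1+\log N}{n}.
\end{gather*}
All suprema over networks below are measurable: for fixed graphs and labels, they are suprema of continuous functions of the node features.

\subsection{The Main Generalization Results}

The main theorem of MKL asserts that, for $\Hyp=\Lip$ and constants independent of $m$,
\begin{equation}\label{eq:mkl}
\begin{split}
\E\,\GE(\Hyp)^2\le{}&\frac{2^\Gamma8\pi\|\Loss\|_\infty^2}{m}\\
&+\frac{2^\Gamma L_\Loss^2}{m}\left(C\,\E_{N\sim\nu}\left[\frac{1+\log N}{N}N^{2\alpha}+\frac{1+\log N}{N^{1/(D+1)}}N^{2\alpha}+\mathcal O(e^{-N})\right]+C'\varepsilon\right).
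\end{split}
\end{equation}

\begin{theorem}[Counterexample]\label{thm:counter}
Fix any $L,B,K,T,N\ge1$, any $\alpha\ge0$ and either aggregation. Let $\Gamma=1$, $\nu=\delta_N$, $W\equiv1$, $V=0$ and $\Loss(s,1)=\min\{1,|s|\}$ for $s\in\R$. Consider either of the following models:
\begin{enumerate}
\item[(a)] $\chi=[0,1]^3$ with Lebesgue measure, $f(x)=x$ and $\varepsilon=0$; put $b=N$.
\item[(b)] $\chi$ is a point, $f=0$, and $g$ is uniform on $[0,\varepsilon]^3$ with $0<\varepsilon\le1$; put $b=1/\varepsilon$.
\end{enumerate}
Then every training set of size $m$ satisfies $\GE(\Lip)\ge m^{-1/3}/(5b)$. Hence \eqref{eq:mkl} fails for all large $m$, whatever its constants are.
\end{theorem}

The correction involves the following measure of the size of a class.

\begin{definition}\label{def:kappa}
Equip $\Hyp\subseteq\Lip$ with the pseudometric
\[
d_\Loss(\Theta,\Theta')=\|\Loss\|_\infty^{-1}\sup_{S,y}\big|\Loss(\Theta(S),y)-\Loss(\Theta'(S),y)\big|,
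\]
where $S$ ranges over inputs with $|f|\le R$. Let $\mathcal N_k$ be the least size of a $2^{-k}$-net contained in $\Hyp$, and put $\kappa_k=\log(2e\mathcal N_k)$. If $\sum_k2^{-k}\sqrt{\kappa_k}<\infty$, that is, if the entropy integral is finite, let $\ell\ge0$ be the least integer with
\[
24\sum_{k>\ell}2^{-k}\sqrt{\kappa_k}\le1,
\]
and put $\kappa(\Hyp)=\kappa_\ell$. Otherwise put $\kappa(\Hyp)=\infty$.
\end{definition}

\begin{theorem}[Corrected bound]\label{thm:main}
For every nonempty $\Hyp\subseteq\Lip$ and every $m\ge1$,
\[
\E\,\GE(\Hyp)^2\le\frac{12\,\Gamma\|\Loss\|_\infty^2}{m}
+24\,C_1L_\Loss^2\min\Big\{1,\frac{\kappa(\Hyp)}m\Big\}\Big(\E_{N\sim\nu}\,\omega(N)+\varepsilon^2\Big)
+\frac{3\,\Gamma C_0^2L_\Loss^2}{m}\,\tau.
\]
Here $\tau=0$ if the aggregation is the mean or $\alpha=0$, and $\tau=\E_{N\sim\nu}N^{-\alpha}$ otherwise.
\end{theorem}

\begin{corollary}\label{cor:mkl}
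For every nonempty $\Hyp\subseteq\Lip$, inequality \eqref{eq:mkl} holds, without the term $\mathcal O(e^{-N})$, with
\[
C=24\,C_1\min\{m,\kappa(\Hyp)\}+C_2,\qquad C'=24\,C_1R\min\{m,\kappa(\Hyp)\}.
\]
Here $C_2=0$ if $\tau=0$, and otherwise $C_2$ depends only on $C_0$, $\alpha$ and $L_\Loss/\|\Loss\|_\infty$. In particular, if $\kappa(\Hyp)<\infty$, then \eqref{eq:mkl} holds with constants independent of $m$ and $\nu$.
\end{corollary}

To interpret $\kappa$, suppose that $\Hyp$ is parametrized by a subset of $[-1,1]^p$, with $d_\Loss(\Theta_w,\Theta_{w'})\le\Lambda|w-w'|$. This holds for a fixed architecture of multi-layer perceptrons with Lipschitz activations and bounded weights. Indeed, each perceptron is jointly Lipschitz in its weights and its bounded argument, and integration against $P_u$ or $\lambda$ does not increase supremum distances. Cutting the cube into boxes gives $\mathcal N_k\le(1+2^{k+1}\Lambda)^p$. For fixed $\Lambda$, it follows that $\kappa_k=\mathcal O(p(k+1))$, $\ell=\mathcal O(\log 2p)$ and $\kappa(\Hyp)=\mathcal O(p\log 2p)$.

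We prove a uniform convergence result in Section~\ref{sec:conv}, and deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:mkl} in Section~\ref{sec:gen}. Section~\ref{sec:lower}, which can be read independently, proves Theorem~\ref{thm:counter}.

\section{Uniform Convergence of Graph MPNNs to cMPNNs}\label{sec:conv}

A \emph{coloring} of an input is a measurable map $\Omega\to\{1,\dots,J\}$. The \emph{histogram} $[P]\in\R^J$ of a measure $P$ on $\Omega$ lists the masses of the color classes.

\begin{lemma}\label{lem:compare}
Let $S,S'$ be colored inputs with signals bounded by $R$. Suppose that $\|[\lambda]-[\lambda']\|_1\le\eta$, and that all $u\in\Omega$, $u'\in\Omega'$ of equal color satisfy
\[
|f(u)-f'(u')|\le\eta,\qquad\|[P_u]-[P'_{u'}]\|_1\le\eta.
\]
Then $|\Theta(S)-\Theta(S')|\le C_0\eta$ for every $\Theta\in\Lip$.
\end{lemma}

\begin{proof}
Let $P,P'$ be measures of mass at most $1$ on $\Omega,\Omega'$, with histograms $p,p'$. If $\phi,\phi'$ are bounded by $M$ and differ by at most $\theta$ at all pairs of points of equal color, then
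\begin{equation}\label{eq:int}
\Big|\int\phi\,dP-\int\phi'\,dP'\Big|\le\theta+M\|p-p'\|_1.
\end{equation}
Indeed, if $p_c,p'_c>0$, the averages of $\phi$ and $\phi'$ over color $c$ differ by at most $\theta$. So this color contributes at most $\min\{p_c,p'_c\}\theta+M|p_c-p'_c|$. The same bound holds if one of the two masses is zero, and summing over $c$ gives \eqref{eq:int}.

Let $\theta_t$ be the supremum of $|f^{(t)}(u)-f'^{(t)}(u')|$ over pairs of equal color, so that $\theta_0\le\eta$. For such a pair, the messages of layer $t$ sent to $u$ and $u'$ from points of equal color differ by at most $L\theta_{t-1}$. By \eqref{eq:int},
\[
\theta_t\le L\max\{\theta_{t-1},\,L\theta_{t-1}+M\eta\}=L^2\theta_{t-1}+LM\eta.
\]
Hence $\theta_T\le L^{2T}(1+TM)\eta$. Applying \eqref{eq:int} to $\lambda,\lambda'$ gives $|\Theta(S)-\Theta(S')|\le K(\theta_T+M\eta)\le C_0\eta$.
\end{proof}

Fix a template, a size $N$ and a radius $0<r\le1$. Making a cover by balls disjoint, we partition $\chi$ into nonempty Borel cells $I_1,\dots,I_J$ of diameter at most $2r$, with $J\le C_\chi r^{-D}$. Color each point of $\chi$ by its cell, and node $i$ by the cell of $X_i$. Define vectors in $\R^J$ by
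\[
q_x(c)=\int_{I_c}W(x,\cdot)\,d\mu,\quad
\hat q_i(c)=\frac1n\sum_{j=1}^Na_{ij}\one_{I_c}(X_j),\quad
p(c)=\mu(I_c),\quad
\hat p(c)=\frac1N\sum_{j=1}^N\one_{I_c}(X_j).
\]
Define $\tilde q_x$ like $q_x$, with $W+V$ in place of $W$. We will use the following implication, valid for $Y\ge0$, $A\ge1$ and $v>0$:
\begin{equation}\label{eq:tail}
\Prob(Y>t)\le Ae^{-t^2/v}\ \text{ for all }t>0
\quad\Longrightarrow\quad
\E Y^2\le\int_0^\infty\min\{1,Ae^{-u/v}\}\,du=v\log(eA).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\xi$ be the largest of $\|\hat p-p\|_1$ and $\|\hat q_i-\tilde q_{X_i}\|_1$, $i=1,\dots,N$. Then
\[
\E\min\{\xi,1\}^2\le\frac{16J+4\log N}{n}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $s\in\{\pm1\}^J$, and view $s$ as a function on $\chi$ that is constant on cells. Given $X_i$ and the noise, the variables $Y_j=a_{ij}s(X_j)$, $j\ne i$, are independent, with $|Y_j|\le1$, $\E Y_j=\rho\langle s,\tilde q_{X_i}\rangle$ and $\E Y_j^2\le\rho$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\gamma(Y_j-\E Y_j)}\le e^{\gamma^2\rho}$ for $0\le\gamma\le1$. Bounding the diagonal term by $2$ gives
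\[
n\langle s,\hat q_i-\tilde q_{X_i}\rangle\le2+\sum_{j\ne i}(Y_j-\E Y_j).
\]
For $0<t\le1$, Markov's inequality with $\gamma=t/2$ now yields
\[
\Prob\big(\langle s,\hat q_i-\tilde q_{X_i}\rangle>t\big)\le e^{2\gamma+\gamma^2n-\gamma nt}\le e^{1-nt^2/4}.
\]
The same computation with $Y_j=s(X_j)$ gives $\Prob(\langle s,\hat p-p\rangle>t)\le e^{-Nt^2/4}\le e^{-nt^2/4}$. As $\|\cdot\|_1=\max_s\langle s,\cdot\rangle$, a union bound shows that \eqref{eq:tail} applies to $\min\{\xi,1\}$ with $A=e(N+1)2^J$ and $v=4/n$. Finally, $\log(eA)\le4J+\log N$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $(G,\mathbf f)$ be sampled from a template $(W,f)$, with any $N\ge1$ and $\alpha,\varepsilon\ge0$. Then
\[
\Delta:=\sup_{\Theta\in\Lip}\big|\Theta(G,\mathbf f)-\Theta(\rho W,f)\big|
\qquad\text{satisfies}\qquad
\E\Delta^2\le C_1\big(\omega(N)+\varepsilon^2\big).
\]
\end{theorem}

\begin{proof}
Almost surely, for every $i$ and every $x$ in the cell of $X_i$,
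\[
|\mathbf f_i-f(x)|\le\varepsilon+2rL_f,\qquad\|\hat q_i-q_x\|_1\le\xi+\varepsilon+2rL_W.
\]
For normalized sum aggregation, the histograms at $i$ and $x$ are $\rho\hat q_i$ and $\rho q_x$. For mean aggregation they are $\hat q_i/\|\hat q_i\|_1$ and $q_x/\|q_x\|_1$, with $0/0=0$. Each of the latter is within $\|\hat q_i-q_x\|_1/\|q_x\|_1$ of $\hat q_i/\|q_x\|_1$, and $\|q_x\|_1\ge\dd_{\min}$. So in both cases the histograms differ by at most $(2/\dd)\|\hat q_i-q_x\|_1$. The pooling histograms $\hat p,p$ differ by at most $\xi$. Since any two histograms differ by at most $2$, and $\dd\le1$, Lemma~\ref{lem:compare} gives
\[
\Delta\le\frac{2C_0}{\dd}\Big(\min\{\xi,1\}+\varepsilon+2r(L_W+L_f)\Big).
\]
Choose $r=\min\{1,n^{-1/(D+2)}\}$. Then $r^2\le\omega(N)$ and $J/n\le C_\chi(n^{-2/(D+2)}+1/n)$. As $C_\chi\ge1$, Lemma~\ref{lem:sample} gives $\E\min\{\xi,1\}^2\le16C_\chi\omega(N)$. Squaring the last display and using $(a+b+c)^2\le3(a^2+b^2+c^2)$ finishes the proof.
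\end{proof}

\paragraph{Discussion.}
For mean aggregation, or for $\alpha=0$, we have $\Theta(\rho W,f)=\Theta(W,f)$. Theorem~\ref{thm:conv} then gives the uniform convergence bound of MKL (their Corollary 4.1) with a better rate. Our proof dispenses with four parts of theirs: the Lipschitz estimates for the hidden signals $f^{(t)}$, the separate concentration of degrees by Dudley's inequality, the lower bound on $N$, and the worst-case analysis that later removes that lower bound.

For normalized sum aggregation, the factor $\rho$ cannot be dropped, since a network can output the edge density. In this case we will use
\begin{equation}\label{eq:rho}
|\Theta(uW,f)-\Theta(u'W,f)|\le C_0|u-u'|,\qquad u,u'\in[0,1].
\end{equation}
To see this, color both inputs by the cells above, apply Lemma~\ref{lem:compare} with $\eta=|u-u'|+2r(L_W+L_f)$, and let $r\to0$.

\section{Generalization Analysis on Mixtures of Graphons}\label{sec:gen}

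For a function $h$ of a labeled graph-signal, write $\Dev h=\frac1m\sum_{i=1}^mh(z_i)-\E h(z)$. The next lemma is standard, and is needed only when $\kappa(\Hyp)<\infty$.

\begin{lemma}\label{lem:finite}
If $\mathcal F$ is a finite set of functions with $|h(z)|\le U(z)$ almost surely for all $h\in\mathcal F$, then
\[
\Big\|\max_{h\in\mathcal F}|\Dev h|\Big\|_2\le\|U(z)\|_2\sqrt{\frac{8\log(2e|\mathcal F|)}{m}}.
\]
\end{lemma}

\begin{proof}
Let $(z_i')$ be an independent copy of the sample, and let $\sigma_i$ be independent uniform signs. By Jensen's inequality and symmetry, the left side is at most
\[
\Big\|\max_h\Big|\frac1m\sum_i\sigma_i\big(h(z_i)-h(z_i')\big)\Big|\Big\|_2\le2\|Y\|_2,
\qquad Y=\max_h\Big|\frac1m\sum_i\sigma_ih(z_i)\Big|.
\]
Hoeffding's inequality states that $\Prob(|\sum_i\sigma_ic_i|>t)\le2\exp(-t^2/(2\sum_ic_i^2))$. So, given the sample, \eqref{eq:tail} applies to $Y$ with $A=2|\mathcal F|$ and $v=2m^{-2}\sum_iU(z_i)^2$. Now average over the sample.
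\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the loss into its value on the template and a remainder:
\[
\Loss(\Theta(G,\mathbf f),y)=\beta_\Theta(y,\rho)+h_\Theta(z),
\qquad
\beta_\Theta(j,u)=\Loss\big(\Theta(uW^j,f^j),j\big).
\]
Then $\GE(\Hyp)\le\sup_\Theta|\Dev\beta_\Theta|+\sup_\Theta|\Dev h_\Theta|$, with suprema over $\Hyp$.

\emph{Step 1: the template term.} For disjoint events $A_1,\dots,A_\Gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:freq}
\E\Big(\sum_j|\Dev\one_{A_j}|\Big)^2\le\Gamma\sum_j\E(\Dev\one_{A_j})^2\le\frac\Gamma m\sum_j\Prob(A_j).
\end{equation}
If $\tau=0$, then $\beta_\Theta(y,\rho)$ depends only on $y$, so $|\Dev\beta_\Theta|\le\|\Loss\|_\infty\sum_j|\Dev\one_{\{y=j\}}|$. Otherwise, $\beta_\Theta(j,\cdot)$ is $C_0L_\Loss$-Lipschitz by \eqref{eq:rho}. Writing $\beta_\Theta(y,\rho)=\beta_\Theta(y,0)+\int_0^\rho\partial_u\beta_\Theta(y,u)\,du$, we get
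\[
|\Dev\beta_\Theta|\le\|\Loss\|_\infty\sum_j|\Dev\one_{\{y=j\}}|+C_0L_\Loss\int_0^1\sum_j|\Dev\one_{\{y=j,\ \rho>u\}}|\,du.
\]
By Jensen's inequality and \eqref{eq:freq}, the integral has second moment at most $\frac\Gamma m\int_0^1\Prob(\rho>u)\,du=\Gamma\tau/m$. Thus, in both cases,
\[
\Big\|\sup_\Theta|\Dev\beta_\Theta|\Big\|_2\le\|\Loss\|_\infty\sqrt{\Gamma/m}+C_0L_\Loss\sqrt{\Gamma\tau/m}.
\]

\emph{Step 2: the remainder, for any class.} We have $|h_\Theta|\le L_\Loss\Delta$, where $\Delta$ refers to the template of the sample. Put $\delta=L_\Loss\|\Delta\|_2$. Theorem~\ref{thm:conv}, applied conditionally on $y$ and $N$, and the triangle inequality give
\[
\delta^2\le C_1L_\Loss^2\big(\E_{N\sim\nu}\,\omega(N)+\varepsilon^2\big),
\qquad
\Big\|\sup_\Theta|\Dev h_\Theta|\Big\|_2\le2\delta.
\]

\emph{Step 3: the remainder, when $\kappa=\kappa(\Hyp)<\infty$.} Let $\pi_k\Theta$ be a nearest point to $\Theta$ in a smallest $2^{-k}$-net, and let $\ell$ be as in Definition~\ref{def:kappa}. Since $|h_\Theta-h_{\Theta'}|\le2\|\Loss\|_\infty d_\Loss(\Theta,\Theta')$, we have the uniformly convergent expansion
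\[
h_\Theta=h_{\pi_\ell\Theta}+\sum_{k>\ell}\big(h_{\pi_k\Theta}-h_{\pi_{k-1}\Theta}\big).
\]
As $\Theta$ varies, the first term ranges over at most $\mathcal N_\ell$ functions bounded by $L_\Loss\Delta$. The $k$-th summand ranges over at most $\mathcal N_k^2$ functions bounded by $6\cdot2^{-k}\|\Loss\|_\infty$. Lemma~\ref{lem:finite} and the choice of $\ell$ give
\[
\Big\|\sup_\Theta|\Dev h_\Theta|\Big\|_2
\le\delta\sqrt{\frac{8\kappa}m}+\frac{24\|\Loss\|_\infty}{\sqrt m}\sum_{k>\ell}2^{-k}\sqrt{\kappa_k}
\le\delta\sqrt{\frac{8\kappa}m}+\frac{\|\Loss\|_\infty}{\sqrt m}.
\]

Combining Step 1 with Step 2 if $\kappa(\Hyp)\ge m$, and with Step 3 otherwise, we obtain
\[
\|\GE(\Hyp)\|_2\le2\|\Loss\|_\infty\sqrt{\Gamma/m}+\delta\sqrt{8\min\{1,\kappa(\Hyp)/m\}}+C_0L_\Loss\sqrt{\Gamma\tau/m}.
\]
Squaring gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mkl}]
We have $\varepsilon^2\le R\varepsilon$, $1/n\le N^{2\alpha-1}$ and $n^{-2/(D+2)}\le N^{2\alpha-1/(D+1)}$. This handles the middle term of Theorem~\ref{thm:main}. If $\tau>0$, choose $N_0\ge1$ with $3C_0^2L_\Loss^2N_0^{-\alpha}\le\|\Loss\|_\infty^2$, and put $C_2=3C_0^2N_0$. Since $N^{-\alpha}\le N_0^{-\alpha}+N_0/N$, the last term is at most
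\[
\frac{\Gamma\|\Loss\|_\infty^2}{m}+\frac{\Gamma L_\Loss^2}{m}\,C_2\,\E_{N\sim\nu}[1/N].
\]
It remains to note that $\Gamma\le2^\Gamma$ and $13\le8\pi$.
\end{proof}

\paragraph{Discussion and Comparison with MKL.}
The two arguments part ways at Step 3. In the proof of their Theorem 4.1, which restates the main theorem, MKL replace the expected supremum of a squared centered average by $1/m$ times a variance for a single sample. Variances of independent samples add for each fixed $\Theta$, but this fails under a supremum over $\Theta$, because the maximizing network depends on the whole sample. The factor $\min\{m,\kappa(\Hyp)\}$ accounts for that dependence. The numerical bounds reported by MKL omit this factor and are not certified by Theorem~\ref{thm:main}.

\section{Counterexamples and Lower Bounds}\label{sec:lower}

With $\Phi^{(t)}=0$ and $\Psi^{(t)}(u,v)=u$, a layer leaves the features unchanged. Hence $\Lip$ contains every $1$-Lipschitz function of the average feature $Z=\frac1N\sum_i\mathbf f_i$.

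\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In both models, $Z$ has a density on $\R^3$ bounded by $b^3$. In (a) this is because $Z$ is the sum of $X_1/N$ and an independent vector, and in (b) because $Z=g$. Let $Z_1,\dots,Z_m$ be the average features of the training graphs, and consider the network
\[
\Theta(G,\mathbf f)=\min_{k\le m}|Z-Z_k|.
\]
Its empirical risk is zero. Put $t=m^{-1/3}/(4b)\le1$. A fresh graph satisfies $\Theta(G,\mathbf f)\le t$ with probability at most $m(2t)^3b^3=1/8$. Therefore $R_{\rm exp}(\Theta)\ge7t/8\ge m^{-1/3}/(5b)$.
\end{proof}

\begin{remark}
The example has hidden feature dimension $3$. For $\alpha=0$, it does not need a nonlinear post pooling layer either. All $a_{ij}$ then equal $1$, so the message function $\Phi(u,v)=v$ delivers $Z$ to every node, and $\Psi(u,v)=\min_k|v-Z_k|$ produces the same output with $\Upsilon$ the identity. Thus model (a) also contradicts Theorem 3.3 of \citet{mllk}.
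\end{remark}

We finally show that the dependence on $m$ in the corrected bound is needed.

\begin{proposition}\label{prop:sharp}
Keep $\Gamma,\nu,W,V$ and $\Loss$ as in Theorem~\ref{thm:counter}.
\begin{enumerate}
\item[(i)] Let $\chi=[0,1]^D$ with Lebesgue measure, $D\ge1$, $f(x)=x$ and $\varepsilon=0$. Every training set of size $m\le\frac12e^{N/8}$ satisfies $\GE(\Lip)\ge(2N)^{-1/D}/16$.
\item[(ii)] Let $\chi$ be a point, $f=0$, and let $g$ be uniform on $\{0,\varepsilon\}^F$, with $0<\varepsilon\le1$. Put $Q=2^F$. There is a class $\Hyp\subseteq\Lip$ with $\kappa(\Hyp)\le2Q$ such that, for all $m$,
\[
\E\,\GE(\Hyp)^2\ge\frac{\varepsilon^2}{64}\min\Big\{1,\frac Qm\Big\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $E_k$ be the set of node features of the $k$-th training graph. Take $\Psi^{(1)}(u,v)=(\dist(u,E_k))_{k\le m}$, let the later layers leave the features unchanged, and let $\Upsilon$ be the smallest coordinate. This network lies in $\Lip$ and has zero empirical risk. For $t=\frac12(2N)^{-1/D}$, the $t$-neighborhood of $E_k$ has measure at most $1/2$. By Hoeffding's inequality, at least $N/4$ nodes of a fresh graph lie outside it, except with probability $e^{-N/8}$. With probability at least $1/2$ this holds for all $k$, and then the output is at least $t/4$. Hence $R_{\rm exp}\ge t/8$.

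(ii) Every function $\{0,\varepsilon\}^F\to\{0,\varepsilon\}$ is the restriction of a $1$-Lipschitz function $\min\{\varepsilon,\dist(\cdot,A)\}$. Let $\Hyp$ consist of these $2^Q$ functions of $Z=g$, so that $\kappa(\Hyp)\le\log(2e2^Q)\le2Q$. Then $\GE(\Hyp)=\frac\varepsilon2\sum_a|\Dev\one_{\{Z=a\}}|$, and thus $\E\,\GE(\Hyp)=\frac{\varepsilon Q}{2m}\E|Y|$, where $Y$ is a centered $\mathrm{Bin}(m,1/Q)$ variable. Its variance is $v\ge m/(2Q)$, and $\E Y^4\le v+3v^2$. H\"older's inequality gives
\[
\E|Y|\ge\frac{v^{3/2}}{(\E Y^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\}\ge\frac14\min\big\{m/Q,\sqrt{m/Q}\big\}.
\]
So $\E\,\GE(\Hyp)\ge\frac\varepsilon8\min\{1,\sqrt{Q/m}\}$, and Jensen's inequality finishes the proof.
\end{proof}

Taking $m=\lfloor\frac12e^{N/8}\rfloor$ and $N\to\infty$ in (i) shows that, for the full class, \eqref{eq:mkl} remains false with $1/m$ replaced by any $m^{-c}$, $c>0$, if its constants are independent of $m$ and $\nu$. Since $C_0$ and $C_1$ do not depend on $F$, part (ii), with $\alpha=0$ and large $N$, shows that the factor $\min\{1,\kappa(\Hyp)/m\}$ in Theorem~\ref{thm:main} has the optimal order.

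\section{Conclusion}

The $1/m$ bound of MKL does not hold uniformly over all Lipschitz MPNNs. It holds for every subclass with a finite entropy integral, and a bound without $1/m$ in the second term holds for the full class. Both statements follow from one comparison of colored inputs and elementary concentration. Their qualitative conclusion remains valid: with mean aggregation and $\alpha<1$, if the graphs are large enough and the noise is small enough, the number of training graphs needed depends on the number of templates and not on the complexity of the network.

We have not determined the best exponent of $N$. For dense noiseless graphs and the full class, our upper bound for the squared error has a term of order $N^{-2/(D+2)}$, while the lower bound in Proposition~\ref{prop:sharp} has order $N^{-2/D}$.

\end{document}
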